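# Fractional Upper Bounds Beyond Spanning Trees and the Location of the Exact Fractional Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Belief Propagation (FBP) approximates the partition function $Z$ of a pairwise graphical model by a quantity $Z^{(\rho)}$ whose edge weights $\rho$ interpolate between the Tree Re-Weighted (TRW) and Belief Propagation (BP) choices. Behjoo and Chertkov showed that, for attractive Ising models, FBP is exact at some intermediate weight. We determine how small this weight can be. On a $\Delta$-regular graph, TRW guarantees $Z\le Z^{(\rho)}$ only at average weight about $2/\Delta$. We prove that the inequality persists up to weight $1/((2+o(1))\log\Delta)$ for every pairwise model with bounded total interaction per node. It has no error term. The graph, alphabets, signs and fields are arbitrary, and critical and multi-phase models are included. The constant $2$ is optimal. If the interactions are $O(1/\Delta)$ and any two nodes have $o(\Delta/\log\Delta)$ common neighbors, the inequality persists up to weight $1-o(1)$. Thus on high-dimensional lattices the exact parameter tends to the BP endpoint. Finally, for bounded-degree ensembles we prove the concentration conjecture of Behjoo and Chertkov and disprove their polynomial-sample conjecture.

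## 1 Introduction

Graphical Models (GM) describe high-dimensional distributions through local factors. Their normalization $Z$ is hard to compute, and variational methods replace it by an optimization over node and edge beliefs. BP (Yedidia et al., 2005) subtracts the full mutual information of each edge from the sum of the node entropies. TRW (Wainwright et al., 2005) subtracts a fraction $\rho_{ab}$ of it, equal to the probability that the edge belongs to a random spanning tree. FBP (Wiegerinck & Heskes, 2002) allows arbitrary fractions.

TRW always gives an upper bound on $Z$. For attractive Ising models BP gives a lower bound (Ruozzi, 2012). Behjoo & Chertkov (2024) joined the two by a path $\lambda\in[0,1]$ and deduced that FBP is exact at some $\lambda_*$. Their experiments put $\lambda_*$ near BP on grids and near TRW on complete graphs. Their procedure for finding it, however, requires an estimate of $Z$.

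This manuscript asks what can be guaranteed about $\lambda_*$ in advance. Equivalently, how far beyond the spanning-tree weights does FBP remain an upper bound? The question matters because TRW weights sum to $N-1$ on a graph with $N$ nodes, so at large degree TRW ignores almost all of the mutual information. Once the weights sum to more than $N$, the fractional entropy is neither concave nor an upper bound on the true entropy, as perfectly correlated spins show. The usual proofs then do not apply.

### 1.1 Relation to Prior Work

- The bounds of Wainwright et al. (2005) and Hazan et al. (2012) rest on entropy inequalities valid for all distributions. Weller (2015) studies pairwise approximations with general counting numbers. Other upper bounds related to BP hold for high-temperature ferromagnets (Saade et al., 2017) and, up to $o(N)$, for mean-field spin glasses (Belius, 2022).

- The closest analogue concerns permanents. Chertkov & Yedidia (2013) conjectured that a specific fractional parameter always gives an upper bound, and Anari & Rezaei (2019) proved it. Their objective is concave. Like them, we use the chain rule in a random order, following Radhakrishnan (1997).

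- Jain et al. (2019), Austin (2019), Eldan (2020), Augeri (2021) and Lacker et al. (2022) bound the additive error of mean-field theory. We borrow from this literature the idea of conditioning on an observation that carries little information, which goes back to pinning (Montanari, 2008; Raghavendra & Tan, 2012). An additive bound that ignores the fields cannot give $Z\le Z^{(\rho)}$, because strong fields make the surplus of FBP over mean field arbitrarily small.

- The quadratic edge terms in our proofs are those of the expansion around mean field (Georges & Yedidia, 1991). We also use the estimator of Horvitz & Thompson (1952) and a variance estimate in the style of Chatterjee (2007). Our extremal examples use degenerate Curie–Weiss critical points, as in Ellis & Newman (1978).

### 1.2 This Manuscript's Contribution

- Our main result, Theorem 3.1, proves the upper bound with weights that are inverse logarithmic in the degree. The weight of an edge may also be chosen from its interaction strength, with no reference to degrees.

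- Theorem 3.2 allows weights close to $1$ on graphs with few common neighbors.

- Theorem 4.1 shows that the leading constant in Theorem 3.1 is optimal, and that its exponential dependence on the interaction strength is necessary. Corollary 4.2 translates these results into statements about $\lambda_*$.

- Section 5 settles, for bounded degree, the two conjectures that Behjoo and Chertkov list in their conclusions. These proofs are elementary and independent of the main theorem.

## 2 Technical Preliminaries

### 2.1 Pairwise Models: the formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with $N$ nodes and degrees $d_a$. Each node has a finite alphabet $\mathcal X_a$ and a strictly positive probability vector $\pi_a$. Each edge has a real interaction $W_{ab}(x_a,x_b)=W_{ba}(x_b,x_a)$. With $\pi=\bigotimes_a\pi_a$ and $W=\sum_{e\in\mathcal E}W_e$, the model is

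$$\mu(x)=Z^{-1}\pi(x)e^{W(x)}.$$

Its **width** is $\max_a\sum_{b\sim a}\|W_{ab}\|_\infty$. The Ising model has $x_a=\pm1$, $W_{ab}=J_{ab}x_ax_b$ and $\pi_a(x_a)\propto e^{h_ax_a}$. It is attractive if all $J_{ab}\ge0$. Normalizing the node factors multiplies $Z$ and all its approximations by the same constant.

Logarithms are natural and $\log^+=\max(\log,0)$. We write $\nu[f]$ for the mean of $f$ under $\nu$, and $D$ for relative entropy. A measure placed in an argument of $W_{ab}$ is integrated out.

### 2.2 Exact Variational Formulation

The Gibbs principle states that $\log Z=\max_\nu\{\nu[W]-D(\nu\|\pi)\}$, with the maximum at $\mu$. For node marginals $\nu_a$, define

$$M(\nu)=\sum_{\{a,b\}\in\mathcal E}W_{ab}(\nu_a,\nu_b)-\sum_aD(\nu_a\|\pi_a).$$

This is the mean-field objective, and $M\le\log Z$. For a joint distribution $\nu$ and an edge $e=\{a,b\}$, put

$$\Theta(\nu)=D\Big(\nu\,\Big\|\bigotimes_a\nu_a\Big),\qquad c_e(\nu)=\nu_e[W_e]-W_e(\nu_a,\nu_b).$$

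Let $X\sim\mu$, let $Y$ be any observation, and let $\nu$ be the conditional law of $X$ given $Y$. Since $\mathbb E D(\nu\|\pi)=D(\mu\|\pi)+I(X;Y)$,

$$\log Z=\mathbb E\Big[M(\nu)+\sum_ec_e(\nu)-\Theta(\nu)\Big]+I(X;Y).\tag{1}$$

### 2.3 Fractional Variational Formulation

Let $\mathcal B$ range over node and edge beliefs such that each $\mathcal B_{ab}$ has marginals $\mathcal B_a,\mathcal B_b$. Write $I(\mathcal B_e)$ for mutual information. For weights $\rho_e\ge0$,

$$\log Z^{(\rho)}=\max_{\mathcal B}\Big\{M(\mathcal B)+\sum_eG_e(\mathcal B)\Big\},\qquad G_e(\mathcal B)=c_e(\mathcal B)-\rho_eI(\mathcal B_e).\tag{2}$$

This is minus the optimal fractional free energy. It is continuous and non-increasing in each weight. We call $G_e$ the **gain** of the edge.

Given TRW weights $\rho^0$, the interpolation is $\rho^{(\lambda)}_e=\rho^0_e+\lambda(1-\rho^0_e)$. We use two published facts. First, $Z^{(\rho^0)}\ge Z$ for every model (Wainwright et al., 2005). Second, $Z^{(\rho)}\le Z$ at $\rho\equiv1$ for attractive Ising models with arbitrary fields (Ruozzi, 2012).

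Let $\rho_*$ be the largest uniform weight in $[0,1]$ with $Z^{(\rho_*)}\ge Z$. For an attractive Ising model, equality holds at $\rho_*$. If the uniform TRW weight $\rho^0=(N-1)/|\mathcal E|<1$ is feasible, then

$$\lambda_*=\frac{\rho_*-\rho^0}{1-\rho^0}.\tag{3}$$

## 3 Fractional Upper Bounds

Define the effective degree of an edge by

$$\Delta_{ab}=\min\{\max(d_a,d_b),\ 1/\|W_{ab}\|_\infty\}.$$

**Theorem 3.1 [Upper Bound at Logarithmic Weights].** There is an absolute constant $A$ such that, for $\beta\ge1$ and $0<\varepsilon\le1$, every pairwise model of width at most $\beta$ satisfies

$$Z\le Z^{(\rho)}\qquad\text{whenever}\qquad \frac1{\rho_{ab}}\ge(2+\varepsilon)\log^+\Delta_{ab}+\varepsilon^{-6}e^{A\beta}\quad\text{on every edge.}$$

*Proof.* See Appendices A and B. ∎

The proof applies (1) with $Y$ a resampled copy of a small random set of spins. A sample of density $t$ determines each local field with variance of order $1/t$. Integrating over $t$ produces the logarithm. Every loss in (1) is then charged to edge variances that also govern the gains in (2), so no error term remains.

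**Theorem 3.2 [Upper Bound Close to BP].** For $\beta\ge1$ and $\varepsilon>0$ there is $L=L(\beta,\varepsilon)$ with the following property. Suppose that all degrees are at most $\Delta\ge2$, that any two distinct nodes have at most $\Gamma\ge1$ common neighbors, and that $\|W_e\|_\infty\le\beta/\Delta$ on every edge. Then, for uniform weights,

$$Z\le Z^{(\rho)}\qquad\text{whenever}\qquad \frac1\rho\ge1+\varepsilon+L\,\frac{\Gamma\log\Delta}{\Delta}.$$

*Proof.* See Appendix C. ∎

The larger weights change the order of the error.

**Lemma 3.3 [Accuracy].** Fix $\beta\ge1$ and let $\Delta\to\infty$. Consider Ising models on connected $\Delta$-regular graphs with $|J_e|=\beta/\Delta$ and $|h_a|\le1$. At the largest weights allowed by Theorem 3.1 with $\varepsilon=1$,

$$0\le\log Z^{(\rho)}-\log Z=O(N\log\Delta/\Delta).$$

Every choice of TRW weights has error $\Omega(N)$.

*Proof.* Pinsker's inequality gives $G_e\le|J_e|\sqrt{2I(\mathcal B_e)}-\rho_eI(\mathcal B_e)\le J_e^2/(2\rho_e)$. Hence

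$$\max M\le\log Z\le\log Z^{(\rho)}\le\max M+O(N\log\Delta/\Delta).$$

At a maximizer of $M$, the mean-field equations show that every spin has variance at least $v=\operatorname{sech}^2(1+\beta)$. Give each edge belief covariance $c\,\operatorname{sgn}J_e$, which is feasible for a small constant $c>0$. Its mutual information is at most its $\chi^2$-divergence from the product of its marginals, and so at most $c^2/v^2$. The total TRW gain is therefore at least $N(c\beta/2-c^2/v^2)$. This is $\Omega(N)$ for small $c$. ∎

*Remark.* These bounds concern the global optimum in (2), which an arbitrary message-passing fixed point need not attain. For attractive Ising models the optimum can be approximated in polynomial time by discretization and graph cuts (Weller & Jebara, 2014; Weller, 2015). We have not optimized $A$ or $L$, and claim no numerical improvement over TRW at small degree.

## 4 Location of the Exact Fractional Parameter

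**Theorem 4.1 [Optimality].** Consider attractive Ising models on $K_N$ with all couplings equal to $\gamma/N$, and hence width below $\gamma$. Let $N\to\infty$.

(a) If $\gamma=1$ and $h=0$, then $1/\rho_*\ge\log N-O(1)$.

(b) For every integer $k\ge1$ there are a constant $\gamma=\gamma_k$ and fields for which
$$1/\rho_*\ge\tfrac{2k}{k+1}\log N-O(1).$$

(c) If $h=0$ and $\gamma$ is a sufficiently large constant, then $\liminf 1/\rho_*\ge e^{4\gamma}/(6\gamma^2)$.

*Proof.* See Appendix D. ∎

The two terms in Theorem 3.1 thus have different causes. Critical fluctuations force the logarithm, and phase coexistence forces a term exponential in the width.

**Corollary 4.2 [Range of the Exact Parameter].** Let $\rho_{\min}(\Delta,\beta)$ be the infimum of $\rho_*$ over pairwise models of degree at most $\Delta$ and width at most $\beta$. For $\beta\ge1$,

$$\frac12\le\liminf_{\Delta\to\infty}\rho_{\min}\log\Delta\le\limsup_{\Delta\to\infty}\rho_{\min}\log\Delta\le1,$$

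and the upper limit tends to $1/2$ as $\beta\to\infty$. The same holds for the infimum of $\lambda_*$ over attractive Ising models of width at most $\beta$ on $\Delta$-regular graphs that admit uniform TRW weights.

In contrast, on hypercubes and periodic cubic lattices with couplings in $[0,\beta/\Delta]$, we have $\lambda_*\to1$ as the dimension grows, uniformly in the fields and the side length.

*Proof.* Combine Theorems 3.1 and 4.1. On regular graphs, (3) gives $\lambda_*=\rho_*+O(1/\Delta)$. For the last assertion use Theorem 3.2 with $\Gamma=2$. ∎

## 5 Concentration and Sampling in Large Ensembles

Let $\mathcal G$ be connected, with $N\ge2$ nodes and degrees at most $\Delta$. Fix TRW weights $\rho_e^0\le1-\alpha$, where $\alpha>0$. Let all couplings and fields be independent, with $J_e$ uniform on $[0,1]$ and $h_a\in[-1,1]$. This includes the attractive grid ensembles of Behjoo & Chertkov (2024). In this section $c>0$ depends only on $\Delta$ and $\alpha$.

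**Theorem 5.1 [Concentration].** The parameter $\lambda_*$ is almost surely unique. There is a deterministic $\bar\lambda$ such that, for all $t>0$,

$$\mathbb P(|\lambda_*-\bar\lambda|>t)\le3e^{-cNt^2}.$$

*Proof.* See Appendix E. ∎

Behjoo and Chertkov estimate $Z/Z^{(\rho)}$ using $n$ independent samples $X^i$ from the product $p_0$ of the node beliefs. By their re-parametrization identity, the resulting estimate of $Z$ is

$$\widehat Z=\frac Zn\sum_{i=1}^n\frac{\mu(X^i)}{p_0(X^i)}.$$

They conjectured that $O(N^2)$ to $O(N^4)$ samples suffice. This fails for every product proposal, including the one at $\lambda_*$. See Chatterjee & Diaconis (2018) for the general theory of such obstructions.

**Theorem 5.2 [Exponentially Many Samples].** With probability at least $1-e^{-cN}$ over the instance, every strictly positive product distribution $p_0$ and every $n$ satisfy

$$\mathbb P(\widehat Z\ge e^{-cN}Z)\le\sqrt n\,e^{-cN}.$$

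*Proof.* See Appendix E. ∎

## 6 Conclusions and Path Forward

At bounded width, FBP remains an upper bound long after its objective stops being concave. The worst-case exact weight is of order $1/\log\Delta$, and on high-dimensional lattices the exact weight tends to $1$. Several questions remain:

- Find the optimal coefficient of $\log\Delta$ at each fixed width, and the optimal exponent $A$.
- Replace the width by a spectral norm, so as to include spin glasses in their usual scaling.
- Decide when fractional message passing reaches the global optimum at these weights.

## A Decomposition of the Gibbs Distribution: Details

### A.1 Notation

Fix positive edge numbers $j_{ab}\ge\|W_{ab}\|_\infty$ with $\sum_{b\sim a}j_{ab}\le\beta$. In Appendices A–C, $C$ denotes quantities bounded by $e^{O(\beta)}$. They may change from line to line, but are independent of the model and of the parameters $t,\tau,\delta$ below.

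A probability vector on $\mathcal X_a$ is **regular** if its density with respect to $\pi_a$ lies in $[e^{-2\beta},e^{2\beta}]$. The conditional law of $X_a$ given the other spins is

$$p_a(X)\propto\pi_ae^{\ell_a},\qquad \ell_a=\sum_{b\sim a}W_{ab}(\cdot,X_b).$$

It is regular, as are all averages of such laws. We usually write $p_a$ for $p_a(X)$.

Let $\mathcal H_a$ be the space of functions on $\mathcal X_a$ modulo constants, with $\|f\|^2=\operatorname{Var}_{\pi_a}f$, and let $\mathcal H=\bigoplus_a\mathcal H_a$. A signed measure $\omega$ of total mass zero is identified with $\omega/\pi_a$. Thus $\omega[f]=\langle\omega,f\rangle$ and $\sum_x|\omega(x)|\le\|\omega\|$.

For probability vectors $r,r'$, the centered interaction is

$$W^{r,r'}_e(x,y)=W_e(x,y)-W_e(r,y)-W_e(x,r')+W_e(r,r').$$

It is bounded by $4j_e$. Its mean square under $r\otimes r'$ is

$$Q_e(r,r')=\min_{f,g}\,(r\otimes r')\big[(W_e(x,y)-f(x)-g(y))^2\big].$$

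Write $\overline W_{ab}=W_{ab}^{\pi_a,\pi_b}$ and

$$w_{ab}=Q_{ab}(\pi_a,\pi_b),\qquad w_a=\sum_{b\sim a}w_{ab},\qquad w=\sum_ew_e.$$

For regular $r,r'$, the quantities $Q_e(r,r')$ and $\operatorname{Var}_rf$ are within a factor $C$ of $w_e$ and $\|f\|^2$, respectively.

Define a self-adjoint operator $K$ on $\mathcal H$ by the blocks $K_{ab}\omega=W_{ab}(\cdot,\omega)$ for $a\sim b$, with all other blocks zero. Then $\|K_{ab}\|_{\rm HS}^2=w_{ab}\le j_{ab}^2$ and $\|K\|_{\rm op}\le\beta$. Let $\mathbf e_x$ denote a point mass, and put $\xi(x)=(\mathbf e_{x_a}-\pi_a)_a$. Up to a deterministic shift, $(\ell_a)_a=K\xi(X)$.

If $r\propto\pi_ae^f$ and $r'\propto\pi_ae^{f'}$ with $\|f\|_\infty,\|f'\|_\infty=O(\beta)$, differentiation along the segment from $f$ to $f'$ gives

$$\|r-r'\|\le C\|f-f'\|.\tag{4}$$

For a random vector $v$, let $\operatorname{err}(v\mid\mathcal F)=\mathbb E\|v-\mathbb E[v\mid\mathcal F]\|^2$ be its least mean-square estimation error. Applying (4) to $\ell_a$ and its conditional expectation gives

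$$\operatorname{err}(p_a\mid\mathcal F)\le C\operatorname{err}(\ell_a\mid\mathcal F).\tag{5}$$

### A.2 Sampling and Resampling

A **$t$-sample** $S$ contains each node independently with probability $t$, independently of $X$. Put $\hat\xi_S(X)=(t^{-1}\mathbf 1_{b\in S}\,\xi_b(X))_b$.

**Lemma A.1.** For every linear map $U$ from $\mathcal H$ to a Hilbert space,

$$\mathbb E\|U(\xi(X)-\hat\xi_S(X))\|^2\le C\,\frac{1-t}{t}\,\|U\|_{\rm HS}^2.$$

*Proof.* The left side equals $\frac{1-t}t\sum_b\mathbb E\|U\xi_b(X)\|^2$. Under $\pi_b$, the vector $\xi_b$ has identity covariance on $\mathcal H_b$. The law of $X_b$ is at most $e^{2\beta}\pi_b$. ∎

Fix $\tau\le1/8$ and a $\tau$-sample $S$. Obtain $X'$ from $X$ by resampling the spins in $S$ from $\mu(\cdot\mid X_{S^c})$. Then $X'\sim\mu$, independently of $S$. From now on,

$$Y=(S,X'_S),\qquad \nu=\operatorname{Law}(X\mid Y).$$

Write $W^\nu_{ab}=W_{ab}^{\nu_a,\nu_b}$ and $q_{ab}=\mathbb EQ_{ab}(\nu_a,\nu_b)$.

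For a $t$-sample $T$ of $\mathcal V\setminus\{a\}$, put

$$i_a(t)=H(X_a\mid T,X_T)-H(X_a\mid X_{-a}).$$

This is non-increasing in $t$. Since cross-entropy bounds entropy, every probability vector $\hat p_a$ computed from $(T,X_T)$ and independent randomness satisfies

$$i_a(t)\le\mathbb ED(p_a\|\hat p_a).\tag{6}$$

**Lemma A.2.**

(a) Each $\nu_a$ is regular, and $e^{-4\beta}\le\nu_{ab}/(\pi_a\otimes\pi_b)\le e^{4\beta}$. In particular, $w_e/C\le q_e\le Cw_e$.

(b) For every deterministic linear map $U$, $\operatorname{err}(U\xi(X)\mid Y)\le C\|U\|_{\rm HS}^2/\tau$.

(c) $\mathbb E\|p_a-\nu_a\|^2\le Cw_a/\tau$.

(d) $I(X;Y)\le\sum_a\int_0^\tau i_a(t)\,dt$.

*Proof.* (a) If $b\in S$, then $X_b$ has law $p_b(X)$ given $(Y,X_{-b})$. If $b\notin S$, then $X_b=X'_b$ has law $p_b(X')$ given $(Y,X'_{-b})$. Thus $\nu_b$ equals $\mathbb E[p_b(X)\mid Y]$ in the first case and $\mathbb E[p_b(X')\mid Y]$ in the second. Name the endpoints of an edge so that either $b\in S$ or both lie outside $S$. Then the law of $X_b$ given $(Y,X_a)$ is also regular.

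(b) Since $X$ and $X'$ agree on the $(1-\tau)$-sample $S^c$,

$$\xi(X)-\hat\xi_S(X')=[\xi-\hat\xi_{S^c}](X)-[\xi-\hat\xi_{S^c}](X')+[\xi-\hat\xi_S](X').\tag{7}$$

Apply Lemma A.1 to each term. The vector $\hat\xi_S(X')$ is a function of $Y$.

(c) Take $U$ to be block row $a$ of $K$, so that $\|U\|_{\rm HS}^2=w_a$. Part (b) and (5) give $\operatorname{err}(p_a\mid Y)\le Cw_a/\tau$. The first two terms on the right of (7) add up to $\xi(X)-\xi(X')$. With (4) they give $\mathbb E\|p_a(X)-p_a(X')\|^2\le Cw_a$. Now use the formulas for $\nu_a$ in (a).

(d) For fixed $S$, we have $I(X;X'_S)=I(X_{S^c};X_S)$. Give the nodes independent uniform labels in $[0,1]$, and let $S$ contain those with labels below $\tau$. Expand $I(X_S;X_{S^c})$ by the chain rule in increasing label order. Given that $a$ has label $t<\tau$, its expected term is at most $i_a(t)$. ∎

### A.3 Losses and Gains

Order the nodes and fix $\mathcal E'\subseteq\mathcal E$. Put

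$$u_a=\sum_{b<a:\ \{a,b\}\in\mathcal E'}W^\nu_{ab}(\cdot,X_b).$$

Then $\nu_a[u_a]=0$ and $|u_a|\le4\beta$. Modulo constants, $u_a$ is a partial local field minus its conditional mean given $Y$. Lemma A.2(b) therefore gives

$$\mathbb E\|u_a\|^2\le\frac C\tau\sum_{b:\ \{a,b\}\in\mathcal E'}w_{ab}.\tag{8}$$

**Lemma A.3.** For $\theta>0$,

$$\theta\,\mathbb E\sum_{e\in\mathcal E'}c_e(\nu)\le\mathbb E\Theta(\nu)+\sum_a\mathbb E\log\nu_a[e^{\theta u_a}].$$

*Proof.* Fix $Y$. Since $u_a$ depends only on earlier spins, $\prod_a\big(\nu_a(x_a)e^{\theta u_a(x_a)}/\nu_a[e^{\theta u_a}]\big)$ is a probability distribution. The relative entropy of $\nu$ with respect to it is nonnegative. Expand it, using $\sum_au_a(x_a)=\sum_{\mathcal E'}W_e^\nu(x)$ and $\nu[W_e^\nu]=c_e(\nu)$. ∎

**Lemma A.4.** If $s>0$, $4sj_e\le\delta<1/2$ and $\rho_e\le1/s$, then some edge belief with marginals $\nu_a,\nu_b$ has

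$$G_e\ge(\tfrac12-\delta)\,s\,Q_e(\nu_a,\nu_b).$$

*Proof.* Take $\mathcal B_e=(1+sW^\nu_e)\,\nu_a\otimes\nu_b$. Then $c_e(\mathcal B)=sQ_e$. Also $I(\mathcal B_e)\le s^2Q_e/(2(1-\delta))$, because $(1+z)\log(1+z)-z\le z^2/(2(1-\delta))$ for $|z|\le\delta$. ∎

## B Proof of Theorem 3.1

Take $j_{ab}=1/\Delta_{ab}$. These numbers dominate $\|W_{ab}\|_\infty$ and sum to at most $\beta+1$ at each node. Replacing $\beta$ by $\beta+1$ changes only $A$, so Appendix A applies.

Set $\delta=\varepsilon/20$ and $\tau=\delta^2e^{-A_0\beta}$, where the absolute constant $A_0$ is chosen large after all the constants $C$ below. Call an edge **weak** if $j_e\le\tau^2$, and **strong** otherwise. It suffices to prove $Z\le Z^{(\rho)}$ under the assumption

$$1/\rho_e\ge(2+\varepsilon)\log^+(1/j_e)+\tau^{-3}.\tag{9}$$

### B.1 Predicting One Spin

Fix a node $a$ and $0<t\le\tau$. Let $\mathcal L=\{b\sim a:j_{ab}\le\tau t\}$. Take independent samples $R,T$ of $\mathcal V\setminus\{a\}$, independent also of $(X,Y)$, with densities $\delta t$ and $t'=(1-\delta)t$. Their union is a sample of density at most $t$, so (6) applies to any predictor based on them.

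The first sample gives the regular vectors $r_b=\mathbb E[p_b\mid R,X_R]$. Apply Lemma A.1 to block row $b$ of $K$ with $K_{ba}$ removed. The removed term has mean square at most $Cw_{ab}$. By (5),

$$\mathbb E\|p_b-r_b\|^2\le Cw_b/(\delta t).\tag{10}$$

The second sample gives the predictor $\hat p_a\propto\pi_ae^{\hat\ell}$, where

$$\hat\ell=\sum_{b\sim a}W_{ab}(\cdot,r_b)+\frac1{t'}\sum_{b\in\mathcal L\cap T}\big(W_{ab}(\cdot,X_b)-W_{ab}(\cdot,r_b)\big).$$

Put $g_b=W_{ab}^{p_a,r_b}(\cdot,X_b)$ and $\zeta=\sum_{b\sim a,\,b\notin\mathcal L}g_b$. These functions have $p_a$-mean zero and do not depend on $T$. Up to a constant, $\hat\ell-\ell_a$ equals

$$\psi=\sum_{b\in\mathcal L}(\mathbf 1_{b\in T}/t'-1)\,g_b-\zeta.$$

Hence $D(p_a\|\hat p_a)=\log p_a[e^\psi]\le p_a[e^\psi]-1$.

For $b\in\mathcal L$ we have $|g_b|/t'\le8\tau$. Pointwise on $\mathcal X_a$,

$$\mathbb E_Te^{(\mathbf 1_{b\in T}/t'-1)g_b}\le\exp\big(t'(e^{g_b/t'}-1-g_b/t')\big)\le\exp\Big(\frac{e^{8\tau}g_b^2}{2t'}\Big).$$

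Thus $\mathbb E_Te^\psi\le e^{\sigma-\zeta}$, where

$$\sigma=\frac{e^{8\tau}}{2t'}\sum_{b\in\mathcal L}g_b^2\le16e\beta\tau,\qquad|\zeta|\le4\beta.$$

Taylor's formula gives

$$\mathbb E_TD(p_a\|\hat p_a)\le p_a[\sigma]+Cp_a[\sigma^2+\zeta^2]\le(1+C\tau)p_a[\sigma]+Cp_a[\zeta^2].\tag{11}$$

The vectors $p_a$ and $r_b$ and the law of $X_b$ are regular, so $\mathbb Ep_a[g_b^2]\le Cw_{ab}$. Cauchy–Schwarz with weights $j_{ab}$ gives

$$\mathbb Ep_a[\zeta^2]\le C\sum_{b\sim a,\,b\notin\mathcal L}w_{ab}/j_{ab}.\tag{12}$$

For $b\in\mathcal L$ we need the sharp constant. Let $f_b=W^\nu_{ab}(\cdot,X_b)$. Given $Y$, the spin $X_b$ has law $\nu_b$, so $\mathbb E\nu_a[f_b^2]=q_{ab}$. Up to a constant, $g_b=f_b+W_{ab}(\cdot,\nu_b-r_b)$. Therefore

$$p_a[g_b^2]\le(1+\delta)p_a[f_b^2]+\frac2\delta j_{ab}^2\|\nu_b-r_b\|^2.$$

The pointwise inequality $p_a\le(1+\delta)\nu_a+(p_a-\nu_a)^2/(4\delta\nu_a)$ gives

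$$p_a[f_b^2]\le(1+\delta)\nu_a[f_b^2]+\frac C\delta j_{ab}^2\|p_a-\nu_a\|^2.$$

By (10), Lemma A.2(c) and $t\le\tau$,

$$\mathbb Ep_a[g_b^2]\le(1+\delta)^2q_{ab}+\frac{Cj_{ab}^2(w_a+w_b)}{\delta^2t}.$$

We may assume $(1+C\tau)e^{8\tau}\le1+\delta$. Also $(1+\delta)^3/(1-\delta)\le1+5\delta$. Substitution in (11), together with (12), yields

$$i_a(t)\le\sum_{b\in\mathcal L}\Big(\frac{1+5\delta}{2t}q_{ab}+\frac{Cj_{ab}^2(w_a+w_b)}{\delta^2t^2}\Big)+C\sum_{b\sim a,\,b\notin\mathcal L}\frac{w_{ab}}{j_{ab}}.\tag{13}$$

### B.2 The Total Loss

Integrate (13) over $0<t<\tau$ and sum over $a$. Each edge is counted twice, and $b\in\mathcal L$ exactly when $t\ge j_{ab}/\tau$.

- The first term contributes $(1+5\delta)\sum_{\rm weak}q_e\log(\tau^2/j_e)$.
- The second contributes at most $C\tau\delta^{-2}\sum_a\sum_{b\sim a}j_{ab}(w_a+w_b)\le C\tau\delta^{-2}w$.
- The third contributes at most $Cw_e/\tau$ for each weak edge and $C\tau w_e/j_e$ for each strong edge.

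By Lemma A.2(d), the sum of these bounds $I(X;Y)$.

Next apply Lemma A.3 to the weak edges with $\theta=2$. Since $\log\nu_a[e^{2u_a}]\le C\|u_a\|^2$, inequality (8) gives

$$\mathbb E\sum_{\rm weak}c_e(\nu)\le\frac12\mathbb E\Theta(\nu)+\frac C\tau\sum_{\rm weak}w_e.$$

Insert both estimates in (1), using $w_e\le Cq_e$, $j_e\le\beta$ and $\tau\le\delta^2$. For some $C_1\le e^{O(\beta)}$,

$$\log Z\le\mathbb E\Big[M(\nu)+\sum_{\rm strong}c_e(\nu)-\frac12\Theta(\nu)\Big]+\sum_{\rm weak}\Lambda_eq_e+\frac{C_1\tau}{\delta^2}\sum_{\rm strong}\frac{w_e}{j_e},\tag{14}$$

where $\Lambda_e=(1+5\delta)\log(\tau^2/j_e)+C_1/\tau$.

### B.3 Beliefs That Recover the Loss

For each value of $Y$, take node beliefs $\mathcal B_a=\nu_a$.

*Weak edges.* Put $s_e=\Lambda_e/(\frac12-\delta)$. Since $j_e\le\tau^2$ and $j_e\log(\tau^2/j_e)\le\tau^2$, we have $4s_ej_e\le C\tau\le\delta$. By (9),

$$s_e\le(2+16\delta)\log(1/j_e)+3C_1/\tau\le1/\rho_e.$$

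Lemma A.4 provides beliefs with

$$\mathbb EG_e\ge\Lambda_eq_e.\tag{15}$$

*Strong edges.* Put $\eta=e^{-4\beta}/8$ and

$$\mathcal B_e=\nu_e+\frac\eta{j_e}\,\overline W_e\;\pi_a\otimes\pi_b.$$

This is nonnegative by Lemma A.2(a), and its marginals are $\nu_a,\nu_b$. Moreover,

$$c_e(\mathcal B)=c_e(\nu)+\eta w_e/j_e.$$

Relative entropy is at most $\chi^2$-divergence. Conversely, $\chi^2\le2mD$ when the likelihood ratio is at most $m$. Hence

$$I(\mathcal B_e)\le2\chi^2(\nu_e\|\nu_a\otimes\nu_b)+Cw_e/j_e^2\le C\big(I(\nu_e)+w_e/j_e^2\big).$$

Each node meets at most $\beta/\tau^2$ strong edges, so the strong edges split into at most $2\beta/\tau^2$ matchings. On each matching, subadditivity of entropy gives $\sum I(\nu_e)\le\Theta(\nu)$. Since $\rho_e\le\tau^3$ and $j_e>\tau^2$,

$$\sum_{\rm strong}G_e\ge\sum_{\rm strong}c_e(\nu)-C\tau\,\Theta(\nu)+(\eta-C\tau)\sum_{\rm strong}\frac{w_e}{j_e}.\tag{16}$$

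Choose $A_0$ so that also $C\tau\le1/2$ and $\eta-C\tau\ge C_1\tau/\delta^2$. Then (14)–(16) give

$$\log Z\le\mathbb E\Big[M(\mathcal B)+\sum_eG_e(\mathcal B)\Big]\le\log Z^{(\rho)}.\qquad∎$$

## C Proof of Theorem 3.2

Take $j_e=j=\beta/\Delta$ and put $\kappa=\Gamma/\Delta\ge1/\Delta$. Fix $\tau$ sufficiently small in terms of $\beta$ and $\varepsilon$. If $\kappa>\tau^6$, the claim follows from Theorem 3.1 by taking $L$ large. Assume therefore that $\kappa\le\tau^6$. Write $q=\sum_eq_e$. In this appendix, $\mathbf e_X-p$, $p-\nu$ and similar differences denote elements of $\mathcal H$.

### C.1 Two Estimates

We have $\operatorname{tr}K^4=\sum_{a,c}\|\sum_bK_{ab}K_{bc}\|_{\rm HS}^2$. By Cauchy–Schwarz over common neighbors, the terms with $a\ne c$ sum to at most $2\Gamma\Delta j^2w$. The remaining terms sum to at most $\sum_aw_a^2\le2\Delta j^2w$. Thus $\operatorname{tr}K^4\le4\beta^2\kappa w$.

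Let $P$ project onto the eigenvectors of $K$ whose eigenvalues exceed $\tau$ in absolute value. Then

$$\|PK\|_{\rm HS}^2\le C\kappa w/\tau^2,\qquad\|(1-P)K\|_{\rm op}\le\tau.\tag{17}$$

We also claim that, for every deterministic linear map $U$,

$$\mathbb E\|U(\mathbf e_X-p)\|^2\le C\|U\|_{\rm HS}^2.\tag{18}$$

For $f\in\mathcal H$, put $F_b=f_b(X_b)-p_b[f_b]$. Then $\mathbb E[F_b\mid X_{-b}]=0$ and $\mathbb EF_b^2\le C\|f_b\|^2$. For $c\ne b$, changing $X_b$ changes $F_c$ by at most $Cj\|f_c\|\mathbf 1_{b\sim c}$, by (4). Hence $|\mathbb EF_bF_c|\le Cj\|f_b\|\|f_c\|\mathbf 1_{b\sim c}$, and $\mathbb E(\sum_bF_b)^2\le C\|f\|^2$. Summing over the rows of $U$ proves (18).

### C.2 The Information Cost

For a $t$-sample $T$ of $\mathcal V$ with $t\le\tau$, let $V(t)=\operatorname{err}(K\xi(X)\mid T,X_T)$. In (6), take the conditional mean of $p_a$ as predictor and bound relative entropy by $\chi^2$. By (5) and $\mathbb P(a\notin T)\ge1/2$, this gives $\sum_ai_a(t)\le CV(t)$.

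Decompose

$$K\xi=PK\xi+(1-P)K(\mathbf e_X-p)+(1-P)K(p-\pi).$$

Apply Lemma A.1, (18) and (5) to the three terms, respectively, together with (17). The result is

$$V(t)\le\frac{C\kappa w}{\tau^2t}+Cw+C\tau^2V(t).$$

The last term can be absorbed on the left. For $t\le\Delta^{-2}$ use instead $V(t)\le\mathbb E\|K\xi\|^2\le C\Delta w$. Lemma A.2(d) gives

$$I(X;Y)\le C\big(\tau+\kappa\tau^{-2}\log\Delta\big)w.\tag{19}$$

### C.3 Conditional Fluctuations of the Local Fields

Let $p_b^Y$ be the law of $X_b$ given $(X_{-b},Y)$. It equals $p_b$ when $b\in S$. Given $S$, the joint law of $(X,X')$ is $\mu(x)\mu(x')/\mu(x_{S^c})$ on pairs that agree outside $S$. Hence, for $b\notin S$,

$$p_b^Y\propto p_b(X)\,p_b(X')/m_b,\qquad m_b=\mathbb E[p_b(X')\mid S,X'_{S^c\setminus\{b\}}].$$

By (4), $\|p_b^Y-p_b\|\le C\|p_b(X')-m_b\|$. The estimator of $\ell_b$ in Lemma A.1 does not use spin $b$. That lemma at density $1-\tau$, with (5), therefore gives $\mathbb E\|p^Y-p\|^2\le C\tau w$.

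Put $z=K(\mathbf e_X-\nu)$. Then

$$K(p^Y-\nu)=K(p^Y-p)+(1-P)K(p-\nu)+Pz-PK(\mathbf e_X-p).$$

By the preceding bound, Lemma A.2(b,c), (17) and (18), each term on the right has mean square at most $C\tau w$.

Define $\langle f,g\rangle_\nu=\sum_a\operatorname{Cov}_{\nu_a}(f_a,g_a)$ and $\Sigma=\mathbb E\langle z,z\rangle_\nu$. Conditioning on $(X_{-b},Y)$ in the term indexed by $b$ gives

$$\mathbb E\langle K(\mathbf e_X-p^Y),z\rangle_\nu=\sum_a\sum_{b\sim a}\mathbb E\operatorname{Var}_{\nu_a}\big(K_{ab}(\mathbf e_{X_b}-p^Y_b)\big)\le2q.$$

The inequality holds because replacing the conditional mean $p_b^Y$ by $\nu_b$ can only increase the mean square. Since $z=K(\mathbf e_X-p^Y)+K(p^Y-\nu)$, we obtain $\Sigma\le2q+C\sqrt{\tau w\Sigma}$. As $q\le Cw$, this implies first $\Sigma\le Cw$, and then

$$\Sigma\le2q+C\sqrt\tau\,w.\tag{20}$$

### C.4 Conclusion

Apply Lemma A.3 to all edges, with $\theta=1$, and average over a uniformly random order. One given neighbor precedes $a$ with probability $1/2$, and two given neighbors do so with probability $1/3$. By (20),

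$$\sum_a\mathbb E\nu_a[u_a^2]=\tfrac13\Sigma+\tfrac16\cdot2q\le q+C\sqrt\tau\,w.\tag{21}$$

To control higher moments, fix the order and $x\in\mathcal X_a$. Apply (7) to the linear statistic $\sum_{b\sim a,\,b<a}\overline W_{ab}(x,X_b)$. Given its configuration $X''\in\{X,X'\}$, each of the three terms is a sum of independent centered variables bounded by $|\overline W_{ab}(x,X''_b)|/\tau$. Its conditional fourth moment is at most

$$3\tau^{-4}\Big(\sum_{b\sim a}\overline W_{ab}(x,X''_b)^2\Big)^2\le\frac C{\tau^4\Delta}\sum_{b\sim a}\overline W_{ab}(x,X''_b)^2.$$

Centering conditionally on $Y$, passing from $\pi_a$ to $\nu_a$, and centering in $x$ together cost a factor $C$. Thus $\mathbb E\nu_a[u_a^4]\le Cw_a/(\tau^4\Delta)$. By (8), Cauchy–Schwarz and $1/\Delta\le\tau^6$,

$$\mathbb E\nu_a[|u_a|^3]\le C\sqrt\tau\,w_a.$$

Now $\log\nu_a[e^{u_a}]\le\frac12\nu_a[u_a^2]+C\nu_a[|u_a|^3]$. Combining Lemma A.3 with (1), (19) and (21) gives

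$$\log Z\le\mathbb EM(\nu)+\Lambda q,\qquad\Lambda=\tfrac12+C\sqrt\tau+C\kappa\tau^{-2}\log\Delta.$$

Put $\delta=\sqrt\tau$ and $s=\Lambda/(\frac12-\delta)$. Then $4sj\le C\log\Delta/\Delta\le C\tau^3\le\delta$. For small $\tau$ and large $L$, we also have $s\le1+\varepsilon+L\kappa\log\Delta\le1/\rho$. Lemma A.4 supplies beliefs with expected total gain at least $\Lambda q$. Hence $Z\le Z^{(\rho)}$. ∎

## D Proof of Theorem 4.1

Define

$$\phi_N(y)=-\frac{y^2}{2\gamma}+\frac1N\sum_a\log\frac{\cosh(y+h_a)}{\cosh h_a},\qquad\chi_N(y)=\frac\gamma N\sum_a\operatorname{sech}^2(y+h_a).$$

Gaussian integration gives

$$Z=e^{-\gamma/2}\sqrt{\frac N{2\pi\gamma}}\int e^{N\phi_N(y)}\,dy.\tag{22}$$

We first show that, uniformly for $1\le1/\rho\le3\log N$,

$$\log Z^{(\rho)}\le-\frac\gamma2+\max_{|y|\le\gamma}\Big\{N\phi_N(y)+\frac{\chi_N(y)}2+\frac{\chi_N(y)^2}{4\rho}\Big\}+o(1).\tag{23}$$

For beliefs with means $m_a$, put

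$$y=\frac\gamma N\sum_am_a,\qquad v=\frac\gamma N\sum_a(1-m_a^2),\qquad d^2=\frac1N\sum_a\big(m_a-\tanh(y+h_a)\big)^2.$$

Pinsker's inequality, applied relative to the spin laws with fields $y+h_a$, gives

$$M\le-\gamma/2+v/2+N\phi_N(y)-Nd^2/2.$$

With $J=\gamma/N$, the Gibbs principle on one edge gives

$$G_{ab}\le\rho\log(\mathcal B_a\otimes\mathcal B_b)\big[e^{J(x_a-m_a)(x_b-m_b)/\rho}\big]\le\frac{e^{4J/\rho}J^2}{2\rho}(1-m_a^2)(1-m_b^2).$$

So the total gain is at most $v^2/(4\rho)+o(1)$. Since $|v-\chi_N(y)|\le2\gamma d$, replacing $v$ by $\chi_N(y)$ costs $O(d\log N)$. Finally, $O(d\log N)-Nd^2/2\le o(1)$ uniformly in $d$. This proves (23).

**(a)** Here $-y^4/12\le\phi_N(y)\le0$ and $\chi_N\le1$. By (22), $\log Z\ge\frac14\log N-O(1)$. If $1/\rho_*>3\log N$ there is nothing to prove. Otherwise (23) gives $\log Z\le1/(4\rho_*)+O(1)$, and the claim follows.

**(b)** We choose fields that make the maximum of $\phi_N$ flatter. Let $g(z)=1/(1+(z/R)^{2k})$ and

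$$f_0(h)=\frac1\pi\int_{-\pi/2}^{\pi/2}g(h+is)\,ds.$$

As $R\to\infty$, the ratio $g(h+is)/g(h)$ tends to $1$ uniformly in real $h$ and $|s|\le\pi/2$. Fix $R$ so large that $g$ has no poles in this strip and the real, even, integrable function $f_0$ is positive.

Shifting the contour shows that

$$\hat f_0(\omega)=\hat g(\omega)\,\frac{\sinh(\pi\omega/2)}{\pi\omega/2}.$$

The Fourier transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$, so $f_0*\operatorname{sech}^2=2g$. Set $\gamma=\frac12\int g$ and $f=f_0/(2\gamma)$. Then $f$ is an even probability density, and

$$\gamma\int\operatorname{sech}^2(y+h)f(h)\,dh=g(y).$$

Define $\phi$ like $\phi_N$, with the average over the fields replaced by an integral against $f$. Then $\phi(0)=\phi'(0)=0$ and $\phi''=(g-1)/\gamma$. Consequently $-O(y^{2k+2})\le\phi(y)\le0$.

Take $h_a$ to be the $(a-\frac12)/N$ quantile of $f$. The empirical distribution function is within $1/(2N)$ of that of $f$. Both $\tanh$ and $\operatorname{sech}^2$ have total variation $2$, so integration by parts gives

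$$|\phi_N'-\phi'|\le1/N,\qquad|\chi_N-g|\le\gamma/N.$$

Restricting (22) to $|y|\le N^{-1/(2k+2)}$ gives

$$\log Z\ge\frac k{2k+2}\log N-O(1).$$

The right side of (23) is at most $1/(4\rho)+O(1)$. Conclude as in (a).

**(c)** For $h=0$ and $\gamma>1$, the function $\phi=\phi_N$ has two nondegenerate maxima $\pm y_0$, where $y_0=\gamma\tanh y_0$. Put $\chi_0=\gamma\operatorname{sech}^2y_0<1$. Laplace's method gives

$$\log Z=-\gamma/2+N\phi(y_0)+\log2-\tfrac12\log(1-\chi_0)+o(1).$$

For fixed $\rho$, (23) gives

$$\log Z^{(\rho)}\le-\gamma/2+N\phi(y_0)+\chi_0/2+\chi_0^2/(4\rho)+o(1).$$

Since $-\log(1-\chi_0)\ge\chi_0$, we obtain $\liminf1/\rho_*\ge4\log2/\chi_0^2$. Finally, $\chi_0\sim4\gamma e^{-2\gamma}$ as $\gamma\to\infty$, and $(\log2)/4>1/6$. ∎

## E Proofs of Theorems 5.1 and 5.2

Constants here depend only on $\Delta$ and $\alpha$.

### E.1 Concentration

Let $\mathcal B$ maximize (2) for weights in $[0,1]$. At a node $a$, apply to all beliefs the channel that changes $-x$ to $x$ with probability $s$. This preserves consistency and increases no mutual information. The coupling and field terms change by at most $2(\Delta+1)s\,\mathcal B_a(-x)$. The node entropy has derivative $\mathcal B_a(-x)\log(\mathcal B_a(-x)/\mathcal B_a(x))$ at $s=0$. Optimality therefore forces

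$$\mathcal B_a(-x)/\mathcal B_a(x)\le e^{2(\Delta+1)}.$$

With such node beliefs, an edge belief of covariance $r$ has $r^2/2\le I\le O(r^2)$ and gain $J_er-\rho_eI$. Taking $r$ to be a small constant multiple of $J_e$ gives gain at least $c_1J_e^2$. So the optimal covariance is at least $c_1J_e$, and $I(\mathcal B_e)\ge c_1^2J_e^2/2$.

Put $F(\lambda)=\log Z^{(\rho^{(\lambda)})}-\log Z$. For $\lambda<\lambda'$, use the maximizer at $\lambda'$ as a trial point at $\lambda$. This gives

$$F(\lambda)-F(\lambda')\ge c_2(\lambda'-\lambda)\sum_eJ_e^2.$$

Since $F(0)\ge0\ge F(1)$, the root $\lambda_*$ is almost surely unique, and the continuous function $\mathbb EF$ has a root $\bar\lambda$. Moreover,

$$c_2|\lambda_*-\bar\lambda|\sum_eJ_e^2\le|F(\bar\lambda)|.$$

Changing one coupling or field changes $F(\bar\lambda)$ by at most $4$. The bounded differences inequality gives $\mathbb P(|F(\bar\lambda)|>u)\le2e^{-c_3u^2/N}$. By Hoeffding's inequality, $\sum_eJ_e^2\ge N/12$ except with probability $e^{-c_4N}$. Together these prove the claim for $t\le1$. It is trivial for $t>1$. ∎

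### E.2 Sampling

With probability at least $1-e^{-c_5N}$, at least a quarter of the edges have $J_e\ge1/2$. Among them, choose greedily an induced matching with at least $c_6N$ edges.

Condition on all spins outside this matching. The matched pairs are then independent under both $\mu$ and $p_0$. Under $\mu$, each pair is an Ising model with coupling in $[1/2,1]$ and fields in $[-\Delta,\Delta]$. These laws form a compact set disjoint from the product laws. Hence the affinity $\sum\sqrt{rr'}$ between such a law $r$ and any product law $r'$ is at most $1-c_7$.

Multiplying over the pairs, and applying Cauchy–Schwarz to the remaining spins, gives $\sum_x\sqrt{\mu(x)p_0(x)}\le e^{-2cN}$. By subadditivity of the square root,

$$\mathbb E\sqrt{\widehat Z/Z}\le\sqrt n\,e^{-2cN}.$$

Markov's inequality completes the proof. ∎
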